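# Critical Weights in the Duality Theory of Infinite Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** Pickenhain and Lykina posed infinite horizon control problems in weighted Sobolev spaces $W^1_{p,\nu}$ and proved weak duality in the sense of Klötzler. We ask for which weights $\nu(t)=e^{-\omega t}$ this duality is strong, and how the optimal value depends on the weight. We treat autonomous problems with discount rate $\rho$, linear dynamics, and polyhedral or compact convex constraints on state and control. The integrand is a sum of finite convex terms of polynomial growth and of convex terms in one variable, such as $-\log u$. In the range $0<\omega/p<\rho/\kappa$, where $\kappa$ is a growth parameter equal to 1 for linear and for convex quadratic costs, we exhibit a finite set of critical values of $\omega/p$. Outside this set, and for initial states in the relative interior of the feasible ones, the linear ansatz leaves no duality gap, and the optimal value is locally constant in $\omega/p$ and independent of $p$. No Slater condition, controllability, coercivity or dominating discount is assumed. Examples show that a gap can occur at a critical value, and that for general convex integrands both conclusions can fail on a whole interval.

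## 1 Introduction

In models of growth, investment or resource extraction, the state space of an infinite horizon problem is more than a technical choice. The requirement $x\in W^1_{p,\nu}$ limits the growth of $x$ and acts as a constraint at infinity, like a ban on Ponzi schemes. Pickenhain and Lykina [17] combined such spaces with the duality of Klötzler [12]. If the adjoint variable lies in the dual weighted space, the boundary term at infinity vanishes, which gives weak duality and sufficiency conditions. In their production-inventory example every weight with $0<\omega/p<\rho$ works. They do not address whether the dual problem reaches the optimal value in general, or how much this value depends on the weight. The role of the weight is discussed further in [14].

The closest positive results known to us need additional structure. Aubin and Clarke [1] obtain an adjoint in a weighted space for linear dynamics with control constraints, when the discount rate dominates the spectrum of the system. Pickenhain [16] treats linear-quadratic problems in weighted Hilbert spaces. Tauchnitz [22] derives necessary conditions in weighted spaces and discusses the difficulties caused by state constraints. Goebel [9] proves conjugacy of value functions for undiscounted convex problems without state constraints. The papers [2, 3, 5, 11] study transversality conditions in problems where no weight restricts the admissible pairs. For infinite horizon linear programs, strong duality is known under regularity hypotheses, see [8, 10, 21]. The usual tools of convex duality are not available in general: pointwise constraints have empty interior in $L_p$, minimizing sequences can be unbounded, and the integrand need not be bounded below.

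We prove that for the class described in the summary, and defined in Section 2.2, the only obstruction is a finite set of values of $\omega/p$. This set is computed from the minors of a matrix pencil and the growth orders of the integrand. Between consecutive critical values all weights give the same optimal value, and strong duality holds at all relatively interior initial states (Theorem 2). In particular, if the space and the functional carry the same density $e^{-\rho t}$ and $p\ge\kappa$, strong duality holds for all but finitely many discount rates. As a consequence, the sufficiency conditions of [17], in a sequential form, are also necessary. The result follows from a finite-dimensional criterion valid for arbitrary convex integrands (Theorem 1). We prove no duality theorem for nonlinear dynamics or nonconvex integrands, and we do not decide which critical values actually carry a gap.

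The proof splits the constraints into two groups at a given growth rate. Violations of the first group can be absorbed by a balanced growth path. The second group is controlled by a price system. Such complementary paths and prices go back to von Neumann [15] and Tucker [23], and the splitting is a form of facial reduction [4]. Related spectral tests for convex processes, under a domain condition, are given in [6]. Two results served as models for the statement: the absence of duality gaps in finite-dimensional monotropic programming [19], and the discreteness of the exceptional weights of elliptic operators on cylinders [13].

Section 2 states the problem, Section 3 introduces regular and critical weights, and Section 4 treats the dual problem. Section 5 contains the main results, their consequences and the examples.

## 2 Problem Formulation

Let $\rho>0$, $1<p<\infty$ and $\nu(t)=e^{-\omega t}$. We describe the weight by $p$ and its *exponent* $a=\omega/p$, and always assume $0<a<\rho$. Problem $(P_{a,p})$ is to minimize

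$$J(x,u)=\int_0^\infty e^{-\rho t}f(x(t),u(t))\,dt \tag{1}$$

over

$$z=(x,u)\in X^a_p:=W^{1,n}_{p,\nu}(0,\infty)\times L^r_{p,\nu}(0,\infty) \tag{2}$$

subject to

$$\dot x=Ax+Bu+b\ \text{ a.e.},\qquad x(0)=x_0 . \tag{3}$$

The integrand has the form

$$f(z)=\sum_{j=1}^m f_j(G_jz), \tag{4}$$

with matrices $G_j$ and proper, lower semicontinuous, convex functions $f_j:\mathbb R^{m_j}\to(-\infty,\infty]$. State, control and mixed constraints are expressed by the value $+\infty$. A pair is *admissible* if it satisfies (2), (3) and $J<\infty$. The integral over $[0,T]$ is denoted by $J_T$. The letters $c$ and $C$ stand for positive constants.

### 2.1 Weighted Spaces and Value Functions

Write $L^a_p=\{w: e^{-at}w\in L_p(0,\infty)\}$, for scalar and vector functions alike, and let $1/p+1/q=1$. Then $L_{p,\nu}=L^a_p$, and its dual space is $L_{q,\nu^{1-q}}=L^{-a}_q$. The corresponding Sobolev spaces consist of the locally absolutely continuous functions that lie in these spaces together with their derivatives.

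The space $L^a_p$ contains the constants and is continuously embedded in $L^\rho_1$. Each $f_j$ has an affine minorant. Hence (1) is well defined in $(-\infty,\infty]$, and its Lebesgue and improper interpretations agree.

Let $V_{a,p}(x_0)=\inf(P_{a,p})$. This is a convex function with values in $[-\infty,\infty]$. For such a function $V$ we write $\operatorname{dom}V=\{V<\infty\}$, and $\overline V$ for the function whose epigraph is the closure of that of $V$. We use the following facts [18, Theorem 6.3 and Lemma 7.3], where $\operatorname{ri}$ denotes the relative interior:

**(V)** $\overline V=V$ on $\operatorname{ri}\operatorname{dom}V=\operatorname{ri}\operatorname{dom}\overline V$. A lower semicontinuous function that is at most $V$ on this set is at most $\overline V$ everywhere.

### 2.2 Elementary Integrands

We say that $f_j$ has *order* $\kappa_j>1$ if

$$c|\sigma|^{\kappa_j}-C\le f_j(\sigma)\le C(1+|\sigma|^{\kappa_j})\quad\text{for all }\sigma .$$

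**Definition 1.** *The integrand (4) is elementary with parameter $\kappa\ge1$ if each $f_j$ is of one of the following types:*

- *(a) its domain is bounded;*
- *(b) $f_j(\sigma)\le C(1+|\sigma|^\kappa)$ for all $\sigma$;*
- *(c) $m_j=1$, the domain is bounded below, and $f_j(\sigma)\le C\sigma^\kappa$ for all large $\sigma$;*
- *(d) it has an order $\kappa_j>1$, which may exceed $\kappa$.*

Type (a) covers compact convex control sets and linear equations. Type (c) covers linear inequalities and the terms $-\log\sigma$ and $-\sigma^\theta$, $0<\theta<1$. A convex quadratic function is the sum of an affine term and a term of order 2. Thus linear and convex quadratic problems with arbitrary polyhedral constraints are elementary with $\kappa=1$.

## 3 Regular and Critical Weights

We treat the state equation as one more term. Let $f_0$ be $0$ at the point $b$ and $+\infty$ elsewhere, and put

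$$\Gamma_0(\lambda)=(\lambda-A,\ -B),\qquad \Gamma_j(\lambda)=G_j\quad(1\le j\le m).$$

Let $\Gamma(\lambda)$ be the pencil with these block rows. With $\partial=d/dt$ we abbreviate $\Gamma(\partial)z$ by $\Gamma z$. For $s=(s_0,\dots,s_m)\in L^a_p$ and a set $N$ of indices, $\Gamma_N$ and $s_N$ consist of the blocks in $N$, and

$$\mathcal F_N(s)=\mathcal F_N(s_N)=\sum_{j\in N}\int_0^\infty e^{-\rho t}f_j(s_j(t))\,dt .$$

The sum over all indices is $\mathcal F$. Then

$$V_{a,p}(x_0)=\inf\{\mathcal F(\Gamma z): z\in X^a_p,\ x(0)=x_0\}.$$

**Definition 2.** *The weight $(a,p)$ is regular if there are a partition $\{0,\dots,m\}=I\cup N$ with $0\in N$, real vectors $\hat z$ and $\hat\mu=(\hat\mu_j)_{j\in N}$, and a number $\bar\kappa\ge1$ with the following properties.*

- *(R1) $\Gamma_N(a)\hat z=0$ and $\hat\mu^T\Gamma_N(a)=0$. At every point of the line $\operatorname{Re}\lambda=a$, the rank of $\Gamma_N(\lambda)$ equals its maximum over $\mathbb C$.*
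- *(R2) For $i\in I$ one has $f_i(\tau G_i\hat z+\sigma)\le C\tau^{\bar\kappa}$ whenever $\tau\ge C(1+|\sigma|)$.*
- *(R3) For $j\in N$, either $\hat\mu_j^T\sigma\ge c|\sigma|-C$ on $\operatorname{dom}f_j$, or $f_j$ has an order $\kappa_j$ with $\kappa_ja>\rho$.*
- *(R4) Either $\bar\kappa a<\rho$, or $\bar\kappa a=\rho$ and $p=\bar\kappa$.*

Here $e^{at}\hat z$ is the balanced growth path and $e^{-at}\hat\mu$ is the price system. The conditions involve neither the initial state nor an optimal solution.

Let $\Sigma_0$ be the set of real parts of the zeros of those minors of $\Gamma(\lambda)$ that do not vanish identically. It is finite and depends only on $A$, $B$ and the $G_j$. For an elementary integrand, the set of *critical exponents* is

$$\Sigma=\Sigma_0\cup\{\rho/\kappa_j: f_j\text{ is of type (d)}\}.$$

**Lemma 1.** *Let $f$ be elementary with parameter $\kappa$. Then $(a,p)$ is regular if $a\in(0,\rho/\kappa)\setminus\Sigma$. It is also regular if $p\ge\kappa$ and $a=\rho/p\notin\Sigma_0$.*

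*Proof.* Let $N_0$ consist of the index $0$, the terms of type (a), and the terms of type (d) with $\kappa_ja>\rho$. These go into $N$. The terms of type (b) and the other terms of type (d) go into $I$. To distribute the terms of type (c), consider the subspace

$$\mathcal L=\{(G_jz)_{j\text{ of type (c)}}:\ z\in\mathbb R^{n+r},\ \Gamma_{N_0}(a)z=0\}.$$

Tucker's theorem [23] states that for every subspace $\mathcal L$ there are nonnegative vectors $\hat\sigma\in\mathcal L$ and $\mu\in\mathcal L^\perp$ whose sum is positive in each coordinate. Being orthogonal, they have complementary supports. Put $j$ into $I$ if $\hat\sigma_j>0$. Otherwise put $j$ into $N$ and set $\hat\mu_j=\mu_j>0$.

Let $\hat z\in\ker\Gamma_{N_0}(a)$ represent $\hat\sigma$. Then $\Gamma_N(a)\hat z=0$. The functional $\sum_j\mu_jG_j$ vanishes on $\ker\Gamma_{N_0}(a)$, so it equals $-\hat\mu_{N_0}^T\Gamma_{N_0}(a)$ for some $\hat\mu_{N_0}$. This gives $\hat\mu^T\Gamma_N(a)=0$. The maximal rank of $\Gamma_N$ is realized by a minor of $\Gamma$, and this minor has no zero with real part $a$. Thus (R1) holds.

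Conditions (R2) and (R3) follow from Definition 1 and the signs of $\hat\sigma_j$ and $\mu_j$. In the first case of the lemma, take for $\bar\kappa$ the maximum of $\kappa$ and the orders of the terms of type (d) in $I$. In the second case take $\bar\kappa=p$. Then (R4) holds. □

## 4 Duality Theory

The Hamiltonian is

$$\mathcal H(t,\xi,y)=\sup_v\{-f(\xi,v)+e^{\rho t}y^T(A\xi+Bv+b)\}.$$

Let $Y_{a,p}$ be the set of functions

$$S(t,\xi)=\alpha(t)+y(t)^T\xi,\qquad y\in W^{1,n}_{q,\nu^{1-q}},\quad \alpha(t)=-\int_t^\infty\beta,\quad\beta\in L_1(0,\infty),$$

that satisfy $e^{\rho t}\partial_tS+\mathcal H(t,\xi,\partial_\xi S)\le0$. Explicitly, for almost all $t$ and all $(\xi,v)$,

$$\dot\alpha+\dot y^T\xi+y^T(A\xi+Bv+b)\le e^{-\rho t}f(\xi,v). \tag{5}$$

The dual problem is

$$(D_{a,p})\qquad\text{maximize }-S(0,x_0)\text{ over }S\in Y_{a,p},$$

with $\sup\emptyset=-\infty$. This is the linear approach of [17], except that we ask $\alpha$ to vanish at infinity rather than to be integrable. Inequality (5) does not distinguish $f$ from its closed convex hull, so convex integrands are the natural setting for this approach.

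Integrating (5) along a solution of (3) gives

$$J_T(x,u)\ge S(T,x(T))-S(0,x_0). \tag{6}$$

We have $e^{aT}y(T)\to0$, and $e^{-aT}x(T)\to0$ for admissible pairs. As in [17], this yields

$$\inf(P_{a,p})\ge\sup(D_{a,p}). \tag{7}$$

We call $(z^k,s^k)\in X^a_p\times L^a_p$ an *approximating sequence* if $x^k(0)=x_0$, each $z^k$ has bounded support, each $s^k$ is eventually constant, $\mathcal F(s^k)<\infty$, and

$$w^k:=s^k-\Gamma z^k\to0\quad\text{in }L^a_p .$$

Fix $\sigma^\circ\in\prod_j\operatorname{dom}f_j$ and a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The *truncation* of $(z,s)$ at $T$ replaces $z$ by $\chi(\cdot-T)z$, and $s$ by $\sigma^\circ$ on $(T,\infty)$. As $T\to\infty$, the truncations converge to $(z,s)$ in $X^a_p\times L^a_p$. If $\mathcal F(s)<\infty$, each term of $\mathcal F$ converges as well.

The next lemma is the standard perturbation argument of convex duality.

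**Lemma 2.** *Let $V_{a,p}(x_0)<\infty$ and let $\gamma>\sup(D_{a,p})$ be real. Then there is an approximating sequence with $\mathcal F(s^k)<\gamma$.*

*Proof.* Define the convex function

$$\Phi(w)=\inf\{\mathcal F(\Gamma z+w):z\in X^a_p,\ x(0)=x_0\},\qquad w\in L^a_p,$$

and let $\sup(D_{a,p})<\gamma'<\gamma$. By truncation, it suffices to show that $(0,\gamma')$ lies in the closure of the epigraph of $\Phi$.

Suppose it does not. Since $\Phi(0)<\infty$, a strictly separating hyperplane cannot be vertical. Hence there is $\mu\in L^{-a}_q$ with $\Phi(w)\ge\gamma'+\int\mu^Tw$ for all $w$. This means

$$\mathcal F(s)-\int_0^\infty\mu^Ts\,dt+\int_0^\infty\mu^T\Gamma z\,dt\ge\gamma' \tag{8}$$

for all $s\in L^a_p$ and all $z\in X^a_p$ with $x(0)=x_0$.

Take $s\equiv\sigma^\circ$. The last integral is then bounded below on an affine space, so it vanishes whenever $x(0)=0$. Testing with smooth functions shows that $y:=\mu_0$ belongs to $W^{1,n}_{q,\nu^{1-q}}$ and that, for almost all $t$ and all $(\xi,v)$,

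$$\dot y^T\xi+y^T(A\xi+Bv)=\sum_{j\ge1}\mu_j^TG_j(\xi,v). \tag{9}$$

Consequently $\mu^T\Gamma z=\partial(y^Tx)$, and the last integral in (8) equals $-y(0)^Tx_0$.

Put

$$\beta(t)=\inf_\sigma\Big\{e^{-\rho t}\sum_{j=0}^mf_j(\sigma_j)-\mu(t)^T\sigma\Big\}.$$

The choice $\sigma=\sigma^\circ$ gives an integrable majorant of $\beta$. The infimum of a normal integral functional over an $L_p$ space, if not $+\infty$, is the integral of the pointwise infimum [20, Theorem 14.60]. So (8) gives $\int\beta\ge\gamma'+y(0)^Tx_0$, and $\beta\in L_1$.

Let $\alpha(t)=-\int_t^\infty\beta$. Choosing $\sigma_0=b$ and $\sigma_j=G_j(\xi,v)$ in the definition of $\beta$ and using (9), we obtain (5). Thus $S\in Y_{a,p}$ and $-S(0,x_0)\ge\gamma'$, a contradiction. □

## 5 Strong Duality

It remains to turn approximating sequences into admissible pairs. The $z^k$ may be unbounded, so we cannot pass to a limit. We shall pass to the limit only in the blocks $s^k_N$ and correct the other blocks.

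### 5.1 Auxiliary Results

Fix a regular weight with exponent $a_0$, together with the data of Definition 2. Let $N_*$ be the set of $j\in N$ for which the second alternative of (R3) is used, and put

$$\|s\|_*=\sum_{j\in N_*}\Big(\int_0^\infty e^{-\rho t}|s_j|^{\kappa_j}dt\Big)^{1/\kappa_j}.$$

By the Smith normal form [7], $\Gamma_N=U_1\Delta U_2$. Here $U_1$ and $U_2$ are real polynomial matrices with polynomial inverses, and the only nonzero entries of $\Delta$ are its first diagonal entries $\delta_1,\dots,\delta_\ell$. By (R1), no $\delta_i$ vanishes on the line $\operatorname{Re}\lambda=a_0$, and the first $\ell$ entries of $U_2(a_0)\hat z$ and of $\hat\mu^TU_1(a_0)$ are zero. Hence the polynomial vectors

$$M(\lambda)=U_2(\lambda)^{-1}U_2(a_0)\hat z,\qquad P(\lambda)^T=\hat\mu^TU_1(a_0)U_1(\lambda)^{-1}$$

satisfy

$$\Gamma_NM\equiv0,\qquad M(a_0)=\hat z,\qquad P^T\Gamma_N\equiv0,\qquad P(a_0)=\hat\mu . \tag{10}$$

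Choose $\eta\in(0,1)$ so small that $2\eta<a_0$, that $\kappa_j(a_0-2\eta)>\rho$ for $j\in N_*$, and that no $\delta_i$ vanishes in the strip $|\operatorname{Re}\lambda-a_0|\le2\eta$. Lemmas 3 and 4 each impose one more upper bound on $\eta$, depending only on the data fixed so far.

*In the rest of this subsection, $(a,p)$ is any weight that satisfies $|a-a_0|\le\eta$ and (R4).*

Let $\mathcal W$ be the Fréchet space of smooth functions on $[0,\infty)$ whose derivatives of all orders $l\ge0$ lie in $L^a_p$. Let $\mathcal E\subset\mathcal W$ consist of the smooth functions whose derivatives of all orders $l\geq 0$ are $O(e^{(a-\eta)t})$.

There is a continuous linear operator $R$ on $\mathcal W$ with

$$\Gamma_NR\,\Gamma_N=\Gamma_N,\qquad R\,\mathcal E\subset\mathcal E . \tag{11}$$

Indeed, a zero $\lambda$ of $\delta_i$ has $\operatorname{Re}\lambda<a-\eta$ or $\operatorname{Re}\lambda>a$. Accordingly, a right inverse of $\partial-\lambda$ is

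$$w\mapsto\int_0^te^{\lambda(t-t')}w(t')\,dt'\qquad\text{or}\qquad w\mapsto-\int_t^\infty e^{\lambda(t-t')}w(t')\,dt' .$$

By Young's inequality and the differential equation, it is continuous on $\mathcal W$ and preserves $\mathcal E$. Composing these operators and taking real parts gives right inverses $R_i$ of $\delta_i(\partial)$. Then $R=U_2^{-1}(\partial)\operatorname{diag}(R_1,\dots,R_\ell,0)\,U_1^{-1}(\partial)$ satisfies (11).

Finally, put

$$\varphi(t)=\frac{e^{at}}{\cosh2\eta t}\quad(t\in\mathbb R),\qquad Kg(t)=\int_0^\infty\varphi(t-t')g(t')\,dt' .$$

Each derivative of $1/\cosh$ is bounded in modulus by a multiple of $1/\cosh$. So for every polynomial $\Pi$,

$$|\Pi(\partial)\varphi-\Pi(a_0)\varphi|\le C_\Pi\,\eta\,\varphi, \tag{12}$$

where $C_\Pi$ does not depend on $\eta$ or $a$. Moreover $\varphi(t)\le2e^{at-2\eta|t|}\le2e^{(a-\eta)t}$. For $0\le g\in L^a_p$ these estimates give:

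- (K1) $K$ is bounded from $L^a_p$ into $L^a_p$ and into $L^a_\infty$.
- (K2) $Kg(t)$ is at least $c$ times the integral of $g$ over $[t-1,t+1]\cap[0,\infty)$.
- (K3) $Kg$ is smooth and satisfies (12) in place of $\varphi$. If $g=O(e^{(a-\eta)t})$, then $Kg\in\mathcal E$.

The price system gives an a priori estimate.

**Lemma 3.** *Let $z\in X^a_p$ have bounded support, let $s\in L^a_p$ with $\mathcal F(s)<\infty$, and put $w=s-\Gamma z$. Then for all $T\ge0$,*

$$K|s_N|(T)\le C\,(1+|x(0)|+\|s\|_*)\,e^{(a-\eta)T}+C\,K|w|(T), \tag{13}$$

*where $C$ does not depend on $z$, $s$ or $T$.*

*Proof.* Put $\varphi_T(t)=\varphi(T-t)$ and $\mu(t)=(P(\partial)\varphi)(T-t)$. By (12), $|\mu-\varphi_T\hat\mu|\le C_P\eta\varphi_T$.

Write $\Gamma_N(\lambda)=\lambda E+\Gamma_N(0)$, where $Ez=(x,0,\dots,0)$. The identity $P^T\Gamma_N\equiv0$ gives $\dot\mu^TE=\mu^T\Gamma_N(0)$. Hence $\mu^T\Gamma_Nz=\partial(\mu_0^Tx)$, and

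$$\int_0^\infty\mu^Ts_N\,dt=-\mu_0(0)^Tx(0)+\int_0^\infty\mu^Tw_N\,dt .$$

Require $C_P\eta\le c/2$, with $c$ from (R3). Since $s_j(t)\in\operatorname{dom}f_j$ almost everywhere,

$$\mu_j^Ts_j\ge\varphi_T\big(\tfrac c2|s_j|-C\big)\qquad(j\in N\setminus N_*).$$

For $j\in N_*$ we use $|\mu_j^Ts_j|\le C\varphi_T|s_j|$. It follows that

$$\int_0^\infty\varphi_T|s_N|\,dt\le C\varphi(T)|x(0)|+C\int_0^\infty\varphi_T\Big(1+|w|+\sum_{j\in N_*}|s_j|\Big)dt .$$

In all terms on the right except the one containing $w$, use $\varphi_T(t)\le2e^{(a-\eta)(T-t)}$. We have $a-\eta>0$, and $a-\eta>\rho/\kappa_j$ for $j\in N_*$. So Hölder's inequality gives (13). □

The growth path allows us to remove the errors.

**Lemma 4.** *Let $z^k,w^k,s^*\in\mathcal E$ and $s^k=\Gamma z^k+w^k$. Assume $w^k\to0$ and $s^k_N\to s^*$ in $\mathcal W$. Then there are $\theta_k\in(0,1)$ with $\theta_k\to0$, and $\check z^k\in\mathcal E$, such that $\check z^k-(1-\theta_k)z^k\to0$ in $\mathcal W$ and*

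$$\Gamma_N\check z^k=s^*,\qquad \mathcal F_I(\Gamma\check z^k)\le(1-\theta_k)\mathcal F_I(s^k)+C\theta_k . \tag{14}$$

*Proof.* Put $z^\circ=Rs^*$ and $e^k=z^\circ-R\,\Gamma_Nz^k$. Both lie in $\mathcal E$. Since $\Gamma_Nz^k\to s^*$, (11) gives

$$\Gamma_Nz^\circ=s^*,\qquad \Gamma_N(z^k+e^k)=s^*,\qquad e^k\to0\text{ in }\mathcal W .$$

Define

$$v^k=\Gamma_Iz^\circ+\frac{1-\theta_k}{\theta_k}\,(\Gamma_Ie^k-w^k_I)\in\mathcal E,$$

where $\theta_k\to0$ so slowly that $g_k=1+|v^k|+|\dot v^k|$ is bounded in $L^a_p$. With a constant $L$ to be chosen, put

$$\tau_k=L\,Kg_k,\qquad \zeta^k=M(\partial)\tau_k .$$

By (10), (K1) and (K3), the $\zeta^k$ lie in $\mathcal E$, are bounded in $\mathcal W$, and satisfy

$$\Gamma_N\zeta^k=0,\qquad |\zeta^k-\tau_k\hat z|\le C_M\eta\,\tau_k .$$

By (K2),

$$1+|v^k(t)|\le\int_t^{t+1}g_k\le C'\tau_k(t)/L .$$

Thus for $i\in I$ we have $v^k_i+G_i\zeta^k=\tau_kG_i\hat z+\sigma$, where

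$$1+|\sigma|\le\big(C'/L+\|G_i\|C_M\eta\big)\tau_k .$$

Require $\|G_i\|C_M\eta\le1/(2C)$, with $C$ from (R2), and then take $L\ge2CC'$. Now (R2) gives $f_i(v^k_i+G_i\zeta^k)\le C\tau_k^{\bar\kappa}$.

The integrals $\int e^{-\rho t}\tau_k^{\bar\kappa}dt$ are bounded. This follows from the $L^a_\infty$ bound in (K1) if $\bar\kappa a<\rho$, and from the $L^a_p$ bound in the other case of (R4). Hence $\mathcal F_I(v^k+\Gamma_I\zeta^k)\le C$.

Set

$$\check z^k=(1-\theta_k)(z^k+e^k)+\theta_k(z^\circ+\zeta^k).$$

Then $\check z^k-(1-\theta_k)z^k\to0$ in $\mathcal W$, $\Gamma_N\check z^k=s^*$, and

$$\Gamma_I\check z^k=(1-\theta_k)s^k_I+\theta_k(v^k+\Gamma_I\zeta^k).$$

Convexity of $\mathcal F_I$ gives (14). □

### 5.2 The Main Results on Strong Duality

**Theorem 1.** *Let $f$ be any integrand of the form (4), and let the weight $(a_0,p_0)$ be regular. Then*

$$\inf(P_{a_0,p_0})=\sup(D_{a_0,p_0})\qquad\text{for all }x_0\in\operatorname{ri}\operatorname{dom}V_{a_0,p_0},$$

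*where the common value may be $-\infty$. If $\bar\kappa a_0<\rho$, then $\overline V_{a,p}$ is the same function for all $a$ near $a_0$ and all $p\in(1,\infty)$.*

*Proof.* Let $(a,p)$ be as in Section 5.1. Let $V_{\mathcal E}$ be the value function obtained by admitting only pairs in $\mathcal E$. We show that

$$\overline V_{\mathcal E}(x_0)\le\sup(D_{a,p})\qquad\text{for }x_0\in\operatorname{ri}\operatorname{dom}V_{a,p}. \tag{15}$$

Fix such an $x_0$, an admissible pair $\bar z$ starting at $x_0$, and a real $\gamma>\sup(D_{a,p})$.

*Step 1: choice of the sequence.* We claim that there is an approximating sequence for which $\|s^k\|_*$ is bounded and one of the following holds:

- (i) $\mathcal F(s^k)<\gamma$, and $\mathcal F_N(s^k)$ is bounded above;
- (ii) $\mathcal F_I(s^k)\to-\infty$, and $s^k_N\to\Gamma_N\bar z$ in $L^\rho_1$.

Start from the sequence of Lemma 2 and put $n_k=1+\|s^k\|_*$. Multiply (13) by $e^{-\rho T}$, integrate, and use (K1) and (K2). This gives $\|s^k_N\|_{L^\rho_1}\le Cn_k$. Use affine minorants for the terms in $N\setminus N_*$ and the orders for the terms in $N_*$. We obtain, for some $\kappa_*>1$,

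$$\gamma-\mathcal F_I(s^k)>\mathcal F_N(s^k)\ge c\,n_k^{\kappa_*}-Cn_k .$$

If $\mathcal F_I(s^k)$ is bounded below along a subsequence, then $n_k$ is bounded along it and (i) holds.

Otherwise $\mathcal F_I(s^k)\to-\infty$ and $n_k=o(|\mathcal F_I(s^k)|)$. Put $\vartheta_k=(n_k|\mathcal F_I(s^k)|)^{-1/2}$, so that

$$\vartheta_kn_k\to0,\qquad \vartheta_k\mathcal F_I(s^k)\to-\infty .$$

Let $(\bar z^k,\bar s^k)$ be the truncation of $(\bar z,\Gamma\bar z)$ at $T=k$. For large $k$, replace $(z^k,s^k)$ by $(1-\vartheta_k)(\bar z^k,\bar s^k)+\vartheta_k(z^k,s^k)$. By convexity, the new sequence is approximating, has bounded $\|s^k\|_*$, and satisfies (ii).

*Step 2: an arc ending at $x_0$.* Choose a simplex in $\operatorname{dom}V_{a,p}$, of the same dimension as this set, that contains $x_0$ in its relative interior. Start an admissible pair at each vertex. The problem is autonomous, so the states of these pairs remain in $\operatorname{dom}V_{a,p}$. At a small time $h_0\in(0,1)$, their convex hull therefore still contains $x_0$.

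A convex combination of these pairs, shifted in time, is a solution $z^-$ of the state equation on $[-h_0,0]$ with finite cost and $x^-(0)=x_0$. Extend $\bar z$ and all $z^k$ to this interval by $z^-$. Extend $s^k$ by $\Gamma z^-$, and $w^k$ by $0$.

*Step 3: smoothing.* Let $\psi\ge0$ be smooth, with integral $1$ and support in $(0,h_0)$. Write

$$\tilde w(t)=\int\psi(h)w(t-h)\,dh\qquad(t\ge0).$$

Then $\tilde z^k,\tilde w^k\in\mathcal E$, $\tilde s^k=\Gamma\tilde z^k+\tilde w^k$, and $\tilde w^k\to0$ in $\mathcal W$. The initial state $x_\psi=\tilde x^k(0)$ does not depend on $k$. Jensen's inequality gives, for each index $j$,

$$\mathcal F_{\{j\}}(\tilde s^k)\le c_\psi\mathcal F_{\{j\}}(s^k)+d_{j,\psi},\qquad c_\psi=\int\psi(h)e^{-\rho h}dh . \tag{16}$$

Here

$$d_{j,\psi}=\int\psi(h)e^{-\rho h}\int_{-h}^0e^{-\rho t}f_j(\Gamma_jz^-)\,dt\,dh$$

is independent of $k$. As the support of $\psi$ shrinks to $0$, we have $x_\psi\to x_0$, $c_\psi\to1$ and $d_\psi:=\sum_jd_{j,\psi}\to0$.

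Keep $\psi$ fixed. By (K2) and Lemma 3, for each $l\ge0$,

$$|\partial^l\tilde s^k_N(t)|\le C_l\big(e^{(a-\eta)t}+K|w^k|(t)\big).$$

By (K1), $K|w^k|\to0$ in $L^a_p$ and locally uniformly. The Arzelà–Ascoli theorem gives a subsequence of $\tilde s^k_N$ that converges locally uniformly, with all derivatives, to some $s^*\in\mathcal E$. The same bound controls the tails, so the convergence holds in $\mathcal W$.

We claim that

$$\mathcal F_N(s^*)<\infty,\qquad \mathcal F_N(s^*)+\liminf_k\mathcal F_I(\tilde s^k)\le c_\psi\gamma+d_\psi . \tag{17}$$

In case (i), Fatou's lemma, applied after subtracting affine minorants, gives $\mathcal F_N(s^*)\le\liminf\mathcal F_N(\tilde s^k)$. Then (17) follows from (16). In case (ii), $s^*$ is the smoothing of $\Gamma_N\bar z$, so $\mathcal F_N(s^*)<\infty$ by Jensen's inequality. Also $\mathcal F_I(\tilde s^k)\to-\infty$ by (16).

*Step 4: correction.* Apply Lemma 4 to $\tilde z^k$ and $\tilde w^k$. By (14) and (17), the pairs $\check z^k\in\mathcal E$ have $\mathcal F(\Gamma\check z^k)<\infty$. In particular they solve the state equation. Their initial states tend to $x_\psi$, and $\liminf J(\check z^k)\le c_\psi\gamma+d_\psi$. Hence

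$$\overline V_{\mathcal E}(x_\psi)\le c_\psi\gamma+d_\psi .$$

Shrinking the support of $\psi$ and using lower semicontinuity, we get $\overline V_{\mathcal E}(x_0)\le\gamma$. This proves (15).

*Step 5: conclusion.* If $a-\eta<a'<\rho$, then $\mathcal E\subset X^{a'}_{p'}$ for every $p'$. By (15) and (7),

$$\overline V_{a',p'}(x_0)\le\overline V_{\mathcal E}(x_0)\le\sup(D_{a,p})\le V_{a,p}(x_0)\qquad(x_0\in\operatorname{ri}\operatorname{dom}V_{a,p}). \tag{18}$$

For $(a',p')=(a,p)=(a_0,p_0)$ the outer terms agree by (V). This is strong duality.

If $\bar\kappa a_0<\rho$, then (R4) holds for all $a$ near $a_0$ and all $p$. For $a$ and $a'$ close enough to $a_0$, (18) and (V) give $\overline V_{a',p'}\le\overline V_{a,p}$. Exchanging the two weights gives equality. □

**Theorem 2.** *Let $f$ be elementary with parameter $\kappa$, and let $\mathcal I$ be one of the finitely many components of $(0,\rho/\kappa)\setminus\Sigma$.*

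1. *The set $\mathcal X=\operatorname{ri}\operatorname{dom}V_{a,p}$ and the restriction of $V_{a,p}$ to $\mathcal X$ are the same for all $a\in\mathcal I$ and all $p\in(1,\infty)$.*
2. *For all these weights and all $x_0\in\mathcal X$,*
$$\inf(P_{a,p})=\sup(D_{a,p}).$$
3. *Let $\nu(t)=e^{-\rho t}$ and $p\ge\kappa$, so that $a=\rho/p$. If $\rho$ is not in the finite set $p\Sigma_0$, strong duality holds for all $x_0\in\operatorname{ri}\operatorname{dom}V_{a,p}$.*

*Proof.* All these weights are regular by Lemma 1, with $\bar\kappa a<\rho$ when $a\in\mathcal I$. Theorem 1 gives assertions 2 and 3. It also shows that $\overline V_{a,p}$ is independent of $p$ and locally constant on $\mathcal I$, hence constant. Assertion 1 follows from (V). □

*Remark.* At a critical exponent the gap is at most the jump of the value. Let $a<\rho/\kappa$ be arbitrary and let $x_0$ be an interior point of $\operatorname{dom}V_{a,p}$. For $a'>a$ the domain grows and $Y_{a',p}\subset Y_{a,p}$. Therefore

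$$\lim_{a'\downarrow a}V_{a',p}(x_0)\le\sup(D_{a,p})\le V_{a,p}(x_0).$$

### 5.3 Consequences

In this subsection $f$, $\mathcal I$ and $\mathcal X$ are as in Theorem 2, $a\in\mathcal I$, and $x_0\in\mathcal X$.

**Corollary 1.** *An admissible pair $(x^*,u^*)$ is optimal if and only if there are $S_k\in Y_{a,p}$ for which the nonnegative functions*

$$e^{-\rho t}f(x^*(t),u^*(t))-\frac{d}{dt}S_k(t,x^*(t)) \tag{19}$$

*tend to $0$ in $L_1(0,\infty)$.*

*Proof.* The integral of (19) is $J(x^*,u^*)+S_k(0,x_0)$. Apply Theorem 2. □

Up to the factor $e^{-\rho t}$, (19) is the sum of the defects in conditions (M) and (HJ) of [17, Corollary 1].

A single $S$ does not suffice in general. Consider $\dot x=-u$, $x\ge0$, $f=-\log u$, whose optimal state is $x_0e^{-\rho t}>0$. Equality in (5) along this solution forces $y\equiv1/(\rho x_0)$, which lies in none of the dual spaces.

**Corollary 2.** *Let $R_0>0$. Let $V^T$ be the infimum of $J_T$ over the solutions of (3) on $[0,T]$ with $|x(T)|\le R_0e^{aT}$. Then $V^T\to V_{a,p}(x_0)$ as $T\to\infty$.*

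*Proof.* Every admissible pair meets the terminal condition for large $T$, so $\limsup V^T\le V_{a,p}(x_0)$. By (6), $\liminf V^T\ge-S(0,x_0)$ for every $S\in Y_{a,p}$. Apply Theorem 2. □

In particular, an optimal pair is catching up optimal in the sense of Gale among all solutions of (3) with $x(t)=O(e^{at})$.

**Corollary 3.** *Let $\nu$ be a positive continuous function such that all limit points of $-(\log\nu(t))/(pt)$ as $t\to\infty$, taken in $[-\infty,\infty]$, lie in $\mathcal I$. Then the primal and dual problems posed in the spaces with density $\nu$ both have the value $V_{a,p}(x_0)$.*

*Proof.* There are $a_1<a_2$ in $\mathcal I$ with $ce^{-pa_2t}\le\nu\le Ce^{-pa_1t}$. Weak duality holds for $\nu$, because $y^Tx$ and its derivative are integrable. By the inclusions of the spaces, both values lie between $\sup(D_{a_2,p})$ and $\inf(P_{a_1,p})$. These two numbers are equal. □

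The independence of the weight extends to nonconvex objectives.

**Corollary 4.** *If $a'<a$ both lie in $\mathcal I$, the admissible set of $(P_{a',p})$ is dense in that of $(P_{a,p})$ in the norm of $X^a_p$. Hence every continuous functional on $X^a_p$, convex or not, has the same infimum over both sets.*

*Proof.* Let $\bar z$ be admissible for $(P_{a,p})$ and let $\gamma>J(\bar z)$. For large $T$, the truncations of $(\bar z,\Gamma\bar z)$ satisfy case (i) in the proof of Theorem 1. Steps 2 to 4 produce pairs in $\mathcal E$ of finite cost that converge in $X^a_p$ to the smoothing of $\bar z$. This smoothing tends to $\bar z$ as the support of $\psi$ shrinks. Thus $\bar z=\lim z^k$, where $z^k\in\mathcal E$ is admissible for an initial state $\xi_k\to x_0$.

By (18) and (V), $\overline V_{\mathcal E}=\overline V_{a,p}$, so $x_0\in\operatorname{ri}\operatorname{dom}V_{\mathcal E}$. Convex combinations of finitely many pairs therefore give a bounded family of admissible pairs in $\mathcal E$ whose initial states fill a relative neighborhood of $x_0$.

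If $\xi_k\ne x_0$, put $\varepsilon_k=|\xi_k-x_0|^{1/2}$. For large $k$, let $\zeta^k$ be a member of this family starting at $x_0-(1-\varepsilon_k)\varepsilon_k^{-1}(\xi_k-x_0)$. The pairs $(1-\varepsilon_k)z^k+\varepsilon_k\zeta^k$ start at $x_0$ and tend to $\bar z$.

This proves the claim for $a'>a-\eta$. Since $\eta$ can be chosen locally uniformly on $\mathcal I$, finitely many such steps reach any $a'$. □

### 5.4 Examples

**Example 1 (the production-inventory model).** Take the model of [17, Section 6.3], with $\dot x=u-v_0$, $v_0\ge0$, and quadratic costs for $x$ and $u$. Impose both $u\ge0$ and $x\ge0$, and allow these constraints to be active. The rows of $\Gamma$ are $(\lambda,-1)$, $(1,0)$ and $(0,1)$, so $\Sigma_0=\{0\}$. For every $x_0>0$, strong duality holds whenever $0<\omega/p<\rho$ and $\omega/p\ne\rho/2$. It also holds in the Hilbert space case $p=2$, $\omega=\rho$.

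**Example 2 (the exceptions in Theorem 2 are needed).** Let $\dot x=x+u$, $|u|\le1$, $f=u^2$ and $\rho=2$. Then $\Sigma=\{1\}$. For $a>1$ the control $u=0$ is admissible and the value is $0$.

For $a\le1$ a control is admissible exactly when $x_0+\int_0^\infty e^{-t}u\,dt=0$. So the domain is $[-1,1]$, and $|x_0|\le\sqrt{TJ}+e^{-T}$ for every $T$. Hence the value is positive for $0<|x_0|<1$. At $a=1$, (5) forces $\dot y=-y$, and $e^ty\in L_q$ gives $y=0$. Thus $\sup(D_{1,p})=0$, and there is a gap at the critical exponent.

The restriction on $x_0$ cannot be dropped either. For $\dot x=2\rho x-u$, $x\ge0$, $u\ge0$ and $f=-u$, the value at $x_0=0$ is $0$. For $x_0>0$ it is $-\infty$, because the whole stock can be consumed at a late time. So $Y_{a,p}$ is empty, and there is a gap at $x_0=0$ for every weight.

**Example 3 (many jumps, or a continuum of values).** Let $\Lambda\subset(0,\rho)$ be compact and nonempty. Consider $\dot x_1=x_2$, $\dot x_2=u$, $x_0=(1,0)$, with integrand $-x_1$ and constraints

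$$u\ge2\lambda x_2-\lambda^2x_1\qquad(\lambda\in\Lambda).$$

For $a\le\max\Lambda$ let $\lambda_a$ be the least element of $\Lambda$ that is at least $a$. We claim that

$$V_{a,p}(x_0)=-\frac1{\rho-\lambda_a}. \tag{20}$$

For an admissible pair, $e^{-\lambda_at}x_1$ is convex and tends to $0$. Hence $x_1\le e^{\lambda_at}$, which gives the lower bound.

For the upper bound take $x_1=\exp\int_0^tg$ with $g(0)=0$. The constraints become $\dot g\ge-\operatorname{dist}(g,\Lambda)^2$. Raise $g$ quickly to a level $g_1$ slightly below $\lambda_a$. If $\lambda_a=a$, keep it there. If $\lambda_a>a$, there is $g_2<a$ with $[g_2,g_1]\cap\Lambda=\emptyset$. Keep $g=g_1$ for a long time, and then lower it slowly to $g_2$. This proves (20).

All states with $x_1>0$ and $x_2<ax_1$ are feasible with constant $g$, so $x_0$ is interior. For finite $\Lambda$ the problem is elementary. The number of jumps is therefore not bounded in terms of $n$, and the jumps need not be eigenvalues of $A$. If $\Lambda$ is an interval, the constraint cone is not polyhedral and the value decreases strictly on $\Lambda$. Assertion 1 of Theorem 2 then fails.

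**Example 4 (a gap on an interval of weights).** Let $x_1$ be capital, $x_2$ debt, and $u_3$ an input that may be bought on credit. Take $\rho=2$, $x_0=(1,-1)$, the integrand $-\sqrt{x_1u_3}$, and

$$\dot x_1=u_1\le3x_1,\qquad \dot x_2=u_2\ge u_3+2\max(x_2,0),\qquad x_1\ge0,\quad u_3\ge0 .$$

The constraints are polyhedral, and only the Cobb–Douglas term is not elementary. The control $u=0$ shows that $x_0$ is interior. Let $1<a<2$.

A positive debt grows at least like $e^{2t}$. So admissible pairs have $x_2\le0$, and hence $\int_0^\infty u_3\,dt\le1$. Since $x_1\le e^{3t}$,

$$J\ge-\int_0^\infty e^{-t/2}\sqrt{u_3}\,dt\ge-1 .$$

Now fix $T>2$. Let $x_1=e^{3t}$ up to time $T-1$, and let it decrease linearly to $0$ at time $T$. Put $u_3=e^{aT-4}$ on $[T-2,T-1]$ and $u_3=0$ elsewhere, and take the least allowed $u_2$. Then

$$|x(T)|\le e^{aT},\qquad J_T\le-e^{-2}e^{(a-1)T/2}\to-\infty .$$

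By (6), $Y_{a,p}$ is empty. The duality gap is thus infinite for every $a\in(1,2)$ and every $p$. More generally, no function $S$ satisfying (6) is bounded below on $\{(t,\xi):|\xi|\le e^{at}\}$. So the quadratic ansatz of [17] does not close this gap either.
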